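\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Numerical Stability of Semi-Closed-Loop Predictors for Nonlinear
Systems with Time-Varying Sensing and Actuation Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

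\begin{document}
\maketitle

\begin{abstract}
We ask when a predictor that integrates the plant model over its own stored
predictions forgets its errors. Consider plants with global Lipschitz
constant $L$ and one-sided Lipschitz constant $\nu\ge0$. Delays and sampling
times may vary arbitrarily, provided that order is preserved and the age of
the measurement in use is at most $H$. We prove that the predictor is
exponentially stable for all such plants and schedules if and only if
$H<\arccos(\nu/L)/\sqrt{L^2-\nu^2}$. Thus the worst case is a planar linear
plant with constant delay. For either sign of $\nu$, we find the exact
stability region under periodic sampling when the total delay is a multiple
of the period. For $\nu<0$ and arbitrary schedules, we give a sufficient
condition and show that time variation can reduce the margin by an unbounded
factor. Finally, for globally Lipschitz loops with a quadratic ISS-Lyapunov
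function and ages below the threshold, we prove that a discrete
event-triggered implementation with a small step, using one model evaluation
per step, is globally exponentially stable.
\end{abstract}

\section{Introduction}

A predictor feedback controller acts on a computed value of the future
state, so errors in the computation become part of the closed-loop dynamics.
Nozari, Tallapragada, and Cort\'es~\cite[Remark 6.1]{NTC} describe three ways
to compute this value in their event-triggered design. The \emph{open-loop}
method simulates the model and ignores new measurements. The
\emph{closed-loop} method restarts the simulation from each new measurement.
The \emph{semi-closed-loop} method adds to the newest measurement the integral
of the model along the predictions already in memory. They rank its
robustness between that of the other two on empirical grounds, and leave the
analysis of numerical errors open. The method is attractive because, with
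running sums, no model evaluation is ever repeated. However, every error it
makes is stored and used again. We ask how old the measurements can be before
these errors stop dying out.

\emph{Literature review:} Predictor feedback for nonlinear systems with
time-varying delay is developed in~\cite{BK}. For linear plants, quadrature of
the input integral in the predictor can destroy stability, and remedies are
given in~\cite{MM,Mirkin}. The instability studied here has a different cause
and persists under exact integration. The Picard, Euler, and learned
predictors of~\cite{Kar,KK,Bhan} are recomputed from the measurement, as in the
closed-loop method. Stored predictions are reused in the chain predictors
of~\cite{GMP,AKL}, whose stages are made short enough for a Lipschitz
contraction argument.

The closest results concern the linear equation
$\eps(t)=A\int_{t-H}^t\eps(s)\,ds$. It describes the ``additional dynamics''
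created by model transformations~\cite{GN,KM}, and it governs the asymptotic
constancy of solutions of $\dot z(t)=A(z(t)-z(t-H))$~\cite{Mur}. For constant
$A$ and $H$, these works identify the critical delay
$\arg\lambda/\im\lambda$ of an eigenvalue $\lambda$. Our constant-delay
counterexample is that known calculation. For time-varying coefficients and
delays, the general tests that we know of are sufficient conditions of norm
type, such as $LH<1$~\cite{AH,KM2}. One cannot expect a constant-delay
threshold to survive time variation in general. For
$\dot z(t)=-z(t-r(t))$, it drops from $\pi/2$ to the constant $3/2$ of Myshkis
and Yorke~\cite{Yorke}. The expression for our threshold also occurs, for a
different problem, as a sufficient bound on transmission intervals
in~\cite{CTN}.

\emph{Statement of contributions:} Our main result is that, for $\nu\ge0$,
nonlinearity, time-varying delay, and irregular sampling together cost nothing
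relative to the worst constant-delay linear plant (Theorem~\ref{thm:main}).
For $\nu=0$, the condition $LH<1$ improves to the sharp condition $LH<\pi/2$.
The proof bounds each stored partial integral of the error by one of
complementary length, which leads to a differential inequality with a
reflected argument. Second, we find the exact trade-off between delay and
sampling period when the former is a multiple of the latter
(Theorem~\ref{thm:per}). Third, we prove stability of a fully discrete version
of the controller of~\cite{NTC} under Assumption~\ref{as:iss}
(Theorem~\ref{thm:loop}). Last, we show that a linear plant tolerates every
bounded age exactly when its spectrum is real and nonpositive, and that
constant delay is far from the worst case for heavily damped oscillatory
modes (Section~\ref{sec:lin}). We do not determine the exact threshold for
$\nu<0$ under arbitrary schedules.

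\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and
identify $\R^2$ with $\C$. Signals are measurable and locally bounded, and
\[
\|z\|_{\mu,t}=\sup_{0\le r\le t}e^{\mu r}|z(r)|.
\]
The letter $C$ denotes constants that do not depend on time, signals, or
schedules.

Let $L>0$ and $\nu\in[-L,L]$. The class $\Fc(L,\nu)$ consists of all
continuously differentiable vector fields $f(x,u)$, of any state and input
dimension, such that
\begin{equation}\label{eq:class}
|A|\le L,\qquad z^TAz\le\nu|z|^2\quad\text{for all }z,
\end{equation}
whenever $A=\partial_xf(x,u)$. Every $f$ with $|\partial_xf|\le L$ lies in
$\Fc(L,L)$. The case $\nu<0$ is that of plants which contract without
feedback. If $A(t)$ satisfies~\eqref{eq:class}, then its transition matrix
from time $r$ to time $t\ge r$ has norm at most $e^{\nu(t-r)}$. The planar
plant $\dot x=\zeta x+u$ belongs to $\Fc(L,\nu)$ when $\zeta$ lies in the
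convex set
\[
\Lambda=\{\zeta\in\C:\ |\zeta|\le L,\ \re\zeta\le\nu\}.
\]
We set
\begin{equation}\label{eq:Hstar}
\omega=\sqrt{L^2-\nu^2},\qquad \lambda=\nu+i\omega,\qquad
H^*(L,\nu)=\frac{\arccos(\nu/L)}{\omega},
\end{equation}
with the limiting values $H^*(L,L)=1/L$ and $H^*(L,-L)=\infty$. For $\nu<0$ we
also set
\begin{equation}\label{eq:Hflat}
H^\flat(L,\nu)=\frac{4}{|\nu|}\ln\frac L\omega+\frac{\arccos(|\nu|/L)}{\omega},
\qquad H^\flat(L,-L)=\infty .
\end{equation}
We use the following standard estimate of Halanay type.

\begin{lemma}[Contraction over a window]\label{lem:hal}
Let $V,b\ge0$ be locally bounded on $[0,\infty)$, and suppose that
$V(t)\le\kappa\sup_{[t-H,t]}V+b(t)$ for $t\ge H$. If $\mu>0$ and
$\kappa e^{\mu H}<1$, then
\[
\|V\|_{\mu,t}\le\|V\|_{\mu,\min\{t,H\}}
+\frac{\|b\|_{\mu,t}}{1-\kappa e^{\mu H}},\qquad t\ge0 .
\]
\end{lemma}
\begin{proof}
The finite number $U=\|V\|_{\mu,t}$ is at most the larger of
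$\|V\|_{\mu,\min\{t,H\}}$ and $\kappa e^{\mu H}U+\|b\|_{\mu,t}$.
\end{proof}

\section{Problem Statement}

As in~\cite{NTC}, the plant is
\begin{equation}\label{eq:plant}
\dot x(t)=f(x(t),u_p(t)),\qquad u_p(t)=u(\phi(t)),
\end{equation}
where the known function $\phi$, with $\dot\phi>0$, describes the actuation
delay. The state is sampled at times $\tau_\ell$. At time $t$, the controller
has the samples taken up to time $\psi(t)$, where $\psi$ is nondecreasing. If
$\tau_{\bar\ell}$ is the last of these times and $\sigma=\phi^{-1}$, the
semi-closed-loop prediction of $x(\sigma(t))$ is
\[
p(t)=x(\tau_{\bar\ell})+\int_{\phi(\tau_{\bar\ell})}^t
\dot\sigma(s)f(p(s),u(s))\,ds .
\]
The past values $p(s)$ are read from memory and are not revised.

Let $q(t)=p(\phi(t))$ be the prediction that was made for $x(t)$, and let
$\eta(t)$ be the time of the sample on which it was based. Thus
$\eta(t)=\max\{\tau_\ell:\tau_\ell\le\psi(\phi(t))\}$, or $\eta=\psi\circ\phi$
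under continuous sensing. A change of variables gives
\begin{equation}\label{eq:q}
q(t)=x(\eta(t))+\int_{\eta(t)}^tf(q(r),u_p(r))\,dr+d(t),\qquad t\ge0,
\end{equation}
where we have added a residual $d$ for quadrature, rounding, and measurement
errors. We call $\eta$ the \emph{schedule} and $t-\eta(t)$ the \emph{age}. The
age accounts for both delays and for the wait between samples.

\begin{assumption}[Order and bounded age]
The schedule belongs to the set $\Ac_H$ of nondecreasing functions
$\eta:[0,\infty)\to\R$ with $0\le t-\eta(t)\le H$. The plant equation holds on
$[-H,\infty)$, and the stored history of $q$ on $[-H,0)$ is an arbitrary
bounded signal.
\end{assumption}

Neither continuity nor a rate bound is required of $\eta$. For
$f\in\Fc(L,\nu)$, Picard iteration shows that~\eqref{eq:q} has a unique
solution. The error $\eps=q-x$ satisfies
\begin{equation}\label{eq:err}
\eps(t)=Z(t)-Z(\eta(t))+d(t),\qquad Z(t)=\int_0^tA(r)\eps(r)\,dr,
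\end{equation}
where $A(r)=\int_0^1\partial_xf(x(r)+y\eps(r),u_p(r))\,dy$
obeys~\eqref{eq:class}. Let $\eps_0=\sup_{[-H,0)}|\eps|$.

\begin{definition}[Numerical stability]
The predictor for $f$ is \emph{stable} over a subset of $\Ac_H$ if there are
$C,\mu>0$ such that
\begin{equation}\label{eq:stab}
e^{\mu t}|\eps(t)|\le C\big(\eps_0+\|d\|_{\mu,t}\big),\qquad t\ge0,
\end{equation}
for every schedule in the subset and all inputs, plant trajectories,
histories, and residuals.
\end{definition}

Thus old errors decay exponentially and bounded residuals have a bounded
effect. Note that~\eqref{eq:stab} remains true if $\mu$ is decreased.

\begin{problem}[Admissible age]\label{prob}
Find the values of $H$ for which the predictor is stable over $\Ac_H$ for
every $f\in\Fc(L,\nu)$.
\end{problem}

\section{Predictor Analysis and Event-Triggered Implementation}

We first derive a stability test and use it to solve Problem~\ref{prob} for
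$\nu\ge0$. We then treat periodic sampling and close the control loop.

\subsection{A Stability Test with Reflected Argument}

Taking norms in~\eqref{eq:err} yields only the condition $LH<1$. To make use
of $\nu$, we estimate all the increments $Z(t)-Z(s)$ with $\eta(t)\le s<t$,
weighted according to their length.

\begin{proposition}[Reflection test]\label{prop:test}
Let $L'>L$ and $c>0$. Let $m$ be a Lipschitz function on $[0,H]$ with
$m(0)=0$, $m(y)\ge cy$, and
\begin{equation}\label{eq:refl}
m'(y)\ge\nu m(y)+L'm(H-y)\quad\text{for almost all }y\in[0,H].
\end{equation}
Then, for every $f\in\Fc(L,\nu)$, the predictor is stable for the schedule
$\eta(t)=t-H$. If $m$ is nondecreasing, it is stable over $\Ac_H$. The
constants in~\eqref{eq:stab} do not depend on $f$ or on the dimension.
\end{proposition}
\begin{proof}
For $t\ge0$, define
\[
V(t)=\sup_{\eta(t)\le s<t}\frac{|Z(t)-Z(s)|}{m(t-s)},
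\]
with $V(t)=0$ if $\eta(t)=t$. By~\eqref{eq:err},
\begin{equation}\label{eq:equiv}
V(t)\le\frac Lc\sup_{[t-H,t]}|\eps|,\qquad
|\eps(t)|\le(\max m)\,V(t)+|d(t)| .
\end{equation}
Fix $t\ge H$ and $s\in[\eta(t),t)$, so that $s\ge0$. For $r\in[s,t]$, the
function $w(r)=Z(r)-Z(s)$ satisfies
\begin{equation}\label{eq:w}
\dot w(r)=A(r)w(r)+A(r)\big[Z(s)-Z(\eta(r))+d(r)\big],\qquad w(s)=0 .
\end{equation}
Because the schedule preserves order,
\[
\eta(s)\le\eta(r)\le\eta(t)\le s .
\]
Hence $Z(s)-Z(\eta(r))$ either vanishes or is one of the increments that
define $V(s)$. Its length $s-\eta(r)$ is at most $H-(r-s)$, with equality when
$\eta(r)=r-H$. In both cases of the statement, it follows that
\[
|Z(s)-Z(\eta(r))|\le m\big(H-(r-s)\big)V(s).
\]
Put $a=t-s$. Variation of constants in~\eqref{eq:w} gives
\[
|w(t)|\le LV(s)\int_0^ae^{\nu(a-y)}m(H-y)\,dy+Le^{LH}a\sup_{[t-H,t]}|d| .
\]
By~\eqref{eq:refl}, the integral is at most $m(a)/L'$. Dividing by $m(a)$ and
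taking the supremum over $s$, we obtain
\[
V(t)\le\frac L{L'}\sup_{[t-H,t]}V+\frac{Le^{LH}}c\sup_{[t-H,t]}|d|,
\qquad t\ge H .
\]
For $t\le H$, Gronwall's inequality applied to~\eqref{eq:err} gives
$|\eps(t)|\le e^{LH}(LH\eps_0+\sup_{[0,t]}|d|)$. The result follows from
Lemma~\ref{lem:hal} and~\eqref{eq:equiv}.
\end{proof}

\subsection{The Exact Threshold}

\begin{theorem}[Admissible age]\label{thm:main}
Let $L>0$, $\nu\in[-L,L]$, and $H>0$.
\begin{enumerate}
\item If $\nu\ge0$, the predictor is stable over $\Ac_H$ for every
$f\in\Fc(L,\nu)$ if and only if $H<H^*(L,\nu)$.
\item For either sign of $\nu$, it is stable for the schedule $\eta(t)=t-H$
and every $f\in\Fc(L,\nu)$ if and only if $H<H^*(L,\nu)$.
\item If $\nu<0$ and $H<H^\flat(L,\nu)$, it is stable over $\Ac_H$ for every
$f\in\Fc(L,\nu)$.
\item For the plant $\dot x=\lambda x+u$, it is not stable over $\Ac_H$ if
$H\ge H^*(L,\nu)$. If $H>H^*(L,\nu)$, there are a constant age at most $H$ and
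a history for which $\eps$ grows exponentially with $d=0$, whatever the input.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: sufficiency in (i) and (ii).} The function
$L'\mapsto H^*(L',\nu)$ is continuous and tends to zero at infinity. So there
is $L'>L$ with $H^*(L',\nu)=H$. Let $\omega'=\sqrt{L'^2-\nu^2}>0$ and
$m(y)=\sin\omega'y$. Since $L'\cos\omega'H=\nu$ and
$L'\sin\omega'H=\omega'$,
\[
L'm(H-y)=\omega'\cos\omega'y-\nu\sin\omega'y=m'(y)-\nu m(y).
\]
As $\omega'H<\pi$, we have $m(y)\ge cy$ for some $c>0$. If $\nu\ge0$, then
$\omega'H\le\pi/2$ and $m$ is nondecreasing. Proposition~\ref{prop:test}
applies.

\emph{Step 2: proof of (iii).} In the same way, choose $L'>L$ with
$H^\flat(L',\nu)=H$, and define $\omega'$ as before. Put $a=|\nu|$ and
\[
\beta=\arccos\frac a{L'},\qquad y_0=\frac2a\ln\frac{L'}{\omega'},\qquad
y_1=y_0+\frac\beta{\omega'},
\]
so that $H=y_0+y_1$. Let
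\[
m(y)=\begin{cases}
(L'/a)(1-e^{-ay}),&0\le y\le y_0,\\
\cos\omega'(y_1-y),&y_0\le y\le y_1,\\
1,&y_1\le y\le H .
\end{cases}
\]
The first two expressions both equal $a/L'$ at $y_0$. So $m$ is Lipschitz and
nondecreasing, and $m(y)\ge cy$ for some $c>0$. On the first interval,
$m(H-y)=1$ and~\eqref{eq:refl} is an equality. On the second, with
$\xi=\omega'(y_1-y)$, its right side is
$-a\cos\xi+L'\cos(\beta-\xi)=\omega'\sin\xi=m'(y)$. On the third, its right
side is at most $-a+L'm(y_0)=0$. Proposition~\ref{prop:test} applies again.

\emph{Step 3: proof of (iv) and of necessity in (i).} For
$\dot x=\lambda x+u$, constant age $D$, and $d=0$, the function
$\eps(t)=e^{st}$ solves~\eqref{eq:err} exactly when
\begin{equation}\label{eq:char}
\lambda\int_0^De^{-sy}\,dy=1 .
\end{equation}
If $\lambda=L$, then $s=0$ is a root for $D=1/L$, and there is a positive root
for $D>1/L$. If $\lambda=-L$, there is nothing to prove. Otherwise $\omega>0$
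and $\lambda=Le^{i\omega H^*}$, so $s=2i\omega$ is a root for $D=H^*$. The
implicit function theorem, applied to $s=\lambda(1-e^{-sD})$, continues this
root with
\[
\frac{ds}{dD}\Big|_{D=H^*}=\frac{2i\omega\bar\lambda}{1-\bar\lambda H^*},
\qquad
\re\frac{ds}{dD}\Big|_{D=H^*}=\frac{2\omega^2}{|1-\lambda H^*|^2}>0 .
\]

\emph{Step 4: necessity in (ii).} Let $H\ge H^*(L,\nu)$. As $\zeta$ moves
along the segment from $\lambda$ to $\min\{\nu,0\}$, which lies in $\Lambda$,
the number $H^*(|\zeta|,\re\zeta)$ varies continuously from $H^*(L,\nu)$ to
infinity. It equals $H$ at some $\zeta$. Step 3 then gives a nondecaying error
for the plant $\dot x=\zeta x+u$ and the age $H$.
\end{proof}

\begin{remark}[Other norms and chains]
Proposition~\ref{prop:test} uses only $|A|\le L$ and the bound on the
transition matrix. The sufficient conditions therefore hold in any norm, with
$\nu$ a bound on the logarithmic norm of $\partial_xf$. They also apply to a
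chain in the style of~\cite{GMP,AKL}, made of $N$ copies of~\eqref{eq:q} with
constant age $D/N$, each using the output of its predecessor in place of $x$.
The error of one stage is part of the residual of the next. By (ii), all
stages are stable throughout $\Fc(L,\nu)$ exactly when $N>D/H^*(L,\nu)$.
\end{remark}

\subsection{Delayed and Periodic Sensing}

Let $\tau_\ell=\ell\Delta$, and let the two delays be constant with sum
$D=N\Delta$ for an integer $N\ge1$. The schedule is
\begin{equation}\label{eq:per}
\eta(t)=\Delta\lfloor t/\Delta\rfloor-D,
\end{equation}
which lies in $\Ac_H$ for $H=D+\Delta$. Define
\[
R(y)=\frac{\sin y(D+\Delta)}{\sin yD}\quad\text{for }0<y\le\frac\pi H,
\qquad R(0)=1+\frac\Delta D .
\]
This function is continuous, is at most $2$, and vanishes at $\pi/H$.

\begin{theorem}[Trade-off between delay and sampling]\label{thm:per}
Let $\nu\in[-L,L]$. The predictor is stable for the schedule~\eqref{eq:per}
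and every $f\in\Fc(L,\nu)$ if and only if
\begin{equation}\label{eq:cond}
\omega(D+\Delta)<\pi\qquad\text{and}\qquad e^{\nu\Delta}<R(\omega).
\end{equation}
\end{theorem}
\begin{proof}
Steps 1 and 2 assume~\eqref{eq:cond}, and Step 3 proves its necessity.

\emph{Step 1.} We claim that the transition matrix $\Phi$ of $A(\cdot)$ over
any interval of length $\Delta$ satisfies
\begin{equation}\label{eq:Phi}
|\Phi-I|\le|e^{\lambda\Delta}-1| .
\end{equation}
First, $|\im\zeta|<\pi$ on the set $\Delta\Lambda$. For $\nu\le0$, this follows
from $\omega\Delta<\pi/2$. For $\nu>0$, we also have $\nu\Delta<\ln2$, and
hence $L\Delta<\pi$.

Let $\dot z=Az$ on $[0,\Delta]$ with $|z(0)|=1$. Write $\dot z=az+|z|b$ with
$a$ scalar and $b\perp z$. Then $a+i|b|\in\Lambda$. By convexity, the numbers
$X=\int_0^\Delta a$ and $Y=\int_0^\Delta|b|$ satisfy $X+iY\in\Delta\Lambda$. We
have $|z(\Delta)|=e^X$, and the angle between $z(\Delta)$ and $z(0)$ is at most
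$Y$. Therefore $|z(\Delta)-z(0)|\le|e^{X+iY}-1|$.

This bound increases with $Y\in[0,\pi]$, so we may raise $Y$ until
$|X+iY|=L\Delta$. Along that circle, the derivative of $\ln|e^{X+iY}-1|$ with
respect to the polar angle has the sign of
\[
e^{-X}(X\sin Y+Y\cos Y)-Y\le e^{-X}(1+X)\sin Y-Y\le0 .
\]
The maximum over the upper arc of $\Delta\Lambda$ is thus attained at
$\lambda\Delta$. This proves~\eqref{eq:Phi}.

\emph{Step 2.} Choose $\omega'\in(\omega,\pi/H)$ with
$R(\omega')=e^{\nu\Delta}$. Put $\chi=\omega'\Delta$, $m_l=\sin l\chi$, and
$g=\sin\chi/\sin N\chi$. The addition formulas give
\begin{equation}\label{eq:ptol}
m_{l+1}=e^{\nu\Delta}m_l+g\,m_{N-l},\qquad
e^{\nu\Delta+i\chi}-1=g\,e^{i(N+1)\chi}.
\end{equation}
Since $\omega\Delta<\chi<\pi$, the second identity shows that
$\kappa=|e^{\lambda\Delta}-1|/g<1$.

Let $Z_j=Z(j\Delta)$. On $[j\Delta,(j+1)\Delta)$, with $j\ge0$, the function
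$z=Z-Z_{j-N}$ solves $\dot z=A(z+d)$. Hence
\begin{equation}\label{eq:rec}
Z_{j+1}-Z_{j-N}=\Phi_j(Z_j-Z_{j-N})+d_j,
\end{equation}
where $\Phi_j$ is the transition matrix over this interval and $|d_j|$ is at
most $C$ times the supremum of $|d|$ on it. For $k\ge0$, $0\le l<N$, and
$j=k+l$, this can be rewritten as
\[
Z_{k+l+1}-Z_k=\Phi_j(Z_{k+l}-Z_k)+(\Phi_j-I)(Z_k-Z_{k-(N-l)})+d_j .
\]
Define $V_k=\max_{1\le l\le N}|Z_k-Z_{k-l}|/m_l$. Induction on $l$, using
$|\Phi_j|\le e^{\nu\Delta}$, \eqref{eq:Phi}, and~\eqref{eq:ptol}, gives
\[
|Z_{k+l}-Z_k|\le\kappa\,m_lV_k+C\sup_{[k\Delta,(k+l)\Delta]}|d|,
\qquad 0\le l\le N .
\]
So $V(t)=V_{\lfloor t/\Delta\rfloor}$ satisfies the hypothesis of
Lemma~\ref{lem:hal} with $b(t)=C\sup_{[t-H,t]}|d|$. The equation for $z$ also
gives $|\eps(t)|\le C(V(t)+b(t))$. Gronwall's inequality on $[0,H]$ and
Lemma~\ref{lem:hal} now yield~\eqref{eq:stab}.

\emph{Step 3.} Suppose that~\eqref{eq:cond} fails. Move $\zeta$ along the
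segment from $\min\{\nu,0\}$ to $\lambda$, and consider~\eqref{eq:cond} with
$(\re\zeta,\im\zeta)$ in place of $(\nu,\omega)$. It holds at the start. Since
$R(\pi/H)=0$, the first point at which it fails satisfies $\im\zeta<\pi/H$ and
$e^{\Delta\re\zeta}=R(\im\zeta)$. Put $\chi=\Delta\im\zeta$. Let
$Z_j=e^{2i\chi j}$ if $\chi>0$, and $Z_j=j$ if $\chi=0$. In both cases,
\eqref{eq:rec} holds for all integers $j$ with $\Phi_j=e^{\zeta\Delta}$ and
$d_j=0$. Consequently,
\[
\eps(t)=e^{\zeta(t-j\Delta)}(Z_j-Z_{j-N}),\qquad j\Delta\le t<(j+1)\Delta,
\]
solves~\eqref{eq:err} with $d=0$ for the plant $\dot x=\zeta x+u$. Its modulus
is periodic and positive.
\end{proof}

For $\omega>0$, the second condition in~\eqref{eq:cond} says that
$e^{-\nu y}\sin\omega y$ is larger at $y=D+\Delta$ than at $y=D$. On
$[0,\pi/\omega]$, this function increases up to $H^*$ and then decreases. For
$\nu=L$, the same holds for $ye^{-Ly}$ on $[0,\infty)$. Hence~\eqref{eq:cond}
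forces $D<H^*$. In particular, for $H>H^*$, stability over $\Ac_H$ already
fails for schedules with discrete sensing.

\subsection{Convergence of the Discrete Event-Triggered Loop}

We now close the loop, under a quadratic form of the stabilizability
hypothesis of~\cite{NTC}.

\begin{assumption}[Quadratic ISS-Lyapunov function]\label{as:iss}
The field $f\in\Fc(L,\nu)$ is also globally Lipschitz in $u$, uniformly in
$x$, and $f(0,0)=0$. There are a feedback $K$ with $K(0)=0$ and global
Lipschitz constant $L_K>0$, a continuously differentiable function $S$, and
constants $c_1,c_2,\gamma,\rho>0$ such that, for all $x$ and $w$,
\[
c_1|x|^2\le S(x)\le c_2|x|^2,\qquad
\nabla S(x)\cdot f(x,K(x)+w)\le-\gamma|x|^2+\rho|w|^2 .
\]
\end{assumption}

Let $h>0$ be the step, and suppose that the sampling times lie in
$h\mathbb Z$. On $[jh,(j+1)h)$, the prediction and the plant input take
constant values $q_j$ and $v_j$, which are arbitrary for $j<0$. The controller
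keeps running sums $W_{j+1}=W_j+hf(q_j,v_j)$. At time $\phi(jh)$, for $j\ge0$,
it computes
\begin{equation}\label{eq:dig}
q_j=x(\eta(jh))+W_j-W_{\eta(jh)/h},\qquad v_j=K(\bar q_j).
\end{equation}
Here $\bar q_0=q_0$. For $j\ge1$ and a fixed $\theta\in(0,1)$, it keeps
$\bar q_j=\bar q_{j-1}$ if
\begin{equation}\label{eq:trig}
|\bar q_{j-1}-q_j|\le\frac{\sqrt{\theta\gamma/\rho}}{2L_K}\,|q_j|,
\end{equation}
and otherwise triggers an event and sets $\bar q_j=q_j$. This is the rule
of~\cite{NTC}, which builds on~\cite{Tab}, checked on the grid. Each step uses
one evaluation of $f$. Updates reach the plant at least $h$ apart, so Zeno
behavior is excluded.

\begin{theorem}[Global exponential stability]\label{thm:loop}
Let Assumption~\ref{as:iss} hold. Suppose that $\nu\ge0$ and $H<H^*(L,\nu)$,
or that $\nu<0$ and $H<H^\flat(L,\nu)$. There are $h_0,C,\mu>0$ such that, for
all $h\le h_0$ and all $\eta\in\Ac_H$ with values in $h\mathbb Z$, every
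solution of~\eqref{eq:plant}, \eqref{eq:dig}, \eqref{eq:trig} satisfies
\[
|x(t)|+|q(t)|+|u_p(t)|\le Ce^{-\mu t}\big(|x(0)|+\eps_0\big),\qquad t\ge0 .
\]
\end{theorem}
\begin{proof}
Let $e=\bar q-q$. By construction, $4\rho L_K^2|e|^2\le\theta\gamma|q|^2$ for
all $t\ge0$. In particular, $|u_p|\le C|q|$. Since $u_p=K(x+\eps+e)$,
\[
\dot S\le-\gamma|x|^2+2\rho L_K^2\big(|e|^2+|\eps|^2\big)
\le-(1-\theta)\gamma|x|^2+(\theta\gamma+2\rho L_K^2)|\eps|^2 .
\]
For $2\mu<(1-\theta)\gamma/c_2$, integration gives
\begin{equation}\label{eq:g1}
\|x\|_{\mu,t}\le C\big(|x(0)|+\|\eps\|_{\mu,t}\big).
\end{equation}
Fix $H'>H$ that is still below the threshold, and let $h\le H'-H$. The
function $q$ satisfies~\eqref{eq:q} with the schedule
$\eta(h\lfloor t/h\rfloor)$, which lies in $\Ac_{H'}$, and the residual
\[
d(t)=-(t-jh)f(q_j,v_j),\qquad jh\le t<(j+1)h .
\]
Thus $|d|\le Ch|q|\le Ch(|x|+|\eps|)$. No history before time $-H$ is read, so
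Theorem~\ref{thm:main} gives, for small $\mu$,
\begin{equation}\label{eq:g2}
\|\eps\|_{\mu,t}\le C\big(\eps_0+h\|x\|_{\mu,t}+h\|\eps\|_{\mu,t}\big).
\end{equation}
All these norms are finite, and $C$ and $\mu$ do not depend on $h$. For small
$h$, \eqref{eq:g1} and~\eqref{eq:g2} imply
$\|x\|_{\mu,t}+\|\eps\|_{\mu,t}\le C(|x(0)|+\eps_0)$, and the claim follows.
\end{proof}

\section{The Linear Case}\label{sec:lin}

For $f(x,u)=Ax+Bu$, the error equation does not involve $B$ or the input. Let
$\mathsf H(A)$ be the supremum of the values $H$ for which the predictor is
stable over $\Ac_H$. For $\zeta\in\C$, let $\mathsf H(\zeta)$ be this margin
for the plant $\dot x=\zeta x+u$.

\subsection{The Margin in Terms of the Spectrum}

\begin{theorem}[Spectral characterization]\label{thm:lin}
The margin $\mathsf H(A)$ is the minimum of $\mathsf H(\zeta)$ over the
eigenvalues $\zeta$ of $A$. Moreover, $\mathsf H(0)=\infty$, and for
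$\zeta\ne0$,
\begin{align*}
\mathsf H(\zeta)&=H^*(|\zeta|,\re\zeta)&&\text{if }\re\zeta\ge0,\\
H^\flat(|\zeta|,\re\zeta)\le\mathsf H(\zeta)&\le H^*(|\zeta|,\re\zeta)
&&\text{if }\re\zeta<0 .
\end{align*}
In particular, $\mathsf H(A)=\infty$ if and only if all eigenvalues of $A$ are
real and nonpositive.
\end{theorem}
\begin{proof}
By linearity we may allow complex signals. Taking them along an eigenvector
shows that $\mathsf H(A)\le\mathsf H(\zeta)$ for each eigenvalue. Conversely,
let $H$ be smaller than all the $\mathsf H(\zeta)$, and put $A$ in upper
triangular form. The component $\eps_k$ solves the scalar error equation for
$A_{kk}$ with the residual
\[
d_k(t)+\sum_{l>k}A_{kl}\int_{\eta(t)}^t\eps_l(r)\,dr .
\]
So~\eqref{eq:stab} follows by induction from the last component. For
$\zeta=0$, we have $\eps=d$. The remaining formulas are
Theorem~\ref{thm:main}(i), (iii), and (iv) with $L=|\zeta|$ and
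$\nu=\re\zeta$, together with $\mathsf H(\bar\zeta)=\mathsf H(\zeta)$.
\end{proof}

This determines $\mathsf H(A)$ whenever the eigenvalues in the open left
half-plane are real. It also shows that the semi-closed-loop method is not
always more robust than the open-loop one. The open-loop error obeys
$\dot\eps=A\eps$, so it decays for every delay if $A$ is Hurwitz. If such an
$A$ has a nonreal eigenvalue, the semi-closed-loop error diverges for suitable
delays.

\subsection{Time Variation and Heavily Damped Modes}

We next show that Theorem~\ref{thm:main}(i) cannot be extended to all
$\nu<0$. Let $\lambda=-a+i\omega$ with $a,\omega>0$. By
Theorem~\ref{thm:main}(ii), every constant age up to $\pi/(2\omega)$ is safe.
The margin over all schedules is a vanishing fraction of this as
$\omega/a\to0$.

\begin{proposition}[Unbounded loss from time variation]\label{prop:loss}
If $\omega/a>0$ is sufficiently small, then
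$\mathsf H(-a+i\omega)\le120\,a^{-1/3}\omega^{-2/3}$.
\end{proposition}
\begin{proof}
Let $N=\lceil(a/\omega)^{2/3}\rceil$, which is large, and let $T=20N/a$. Then
$3T\le120\,a^{-1/3}\omega^{-2/3}$. For $d=0$, equation~\eqref{eq:err} reads
\[
\dot Z(t)=\lambda\big(Z(t)-Z(\eta(t))\big),
\]
and every Lipschitz history with $Z(0)=0$ can occur. We construct
$\eta\in\Ac_{3T}$ for which the increments of $Z$ over intervals of length $T$
are unbounded. Since $\dot Z=\lambda\eps$, this rules out~\eqref{eq:stab}.

\emph{Step 1: one stage.} The schedule consists of stages. We measure time
from the start of the current stage. The stage is given times
$s_1\le s_2\le s_3=0$ with $s_1\ge-2T$ and $s_2\ge-T$. Write $P_l=Z(s_l)$ and
$P_0=P_3$. Set
\[
\eta(t)=s_l\ \text{ on }[(l-1)T,lT),\ l=1,2,3,\qquad
\eta(t)=t-3T\ \text{ for }t\ge3T .
\]
The age is at most $3T$. The function $Y=Z-P_3$, extended by zero to $t<0$, is
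the convolution of the causal kernel $-\lambda e^{\lambda t}$ with
\[
\sum_{l=1}^3(P_l-P_{l-1})\mathbf 1_{\{t\ge(l-1)T\}}+Y(t-3T).
\]
Iteration gives, for $0\le t\le3NT$,
\begin{equation}\label{eq:pulses}
Z(t)=P_3+\sum_{j=1}^N\sum_{l=1}^3(P_l-P_{l-1})\,F_j\big(t-(3j+l-4)T\big),
\end{equation}
where $F_j(t)=0$ for $t\le0$ and otherwise
\[
F_j(t)=\int_0^t\frac{(-\lambda)^jr^{j-1}e^{\lambda r}}{(j-1)!}\,dr
=\frac{\E[e^{i\omega G_j}\mathbf 1_{\{G_j\le t\}}]}{\E[e^{i\omega G_j}]} .
\]
Here $G_j$ is a sum of $j$ independent exponential variables of rate $a$. We
have $\E[e^{aG_j/2}]=2^j$ and $|\E[e^{i\omega G_j}]|\ge2^{-j/2}$. By Markov's
inequality,
\begin{equation}\label{eq:tail}
|1-F_j(t)|\le3^Ne^{-aT/2}=(3e^{-10})^N\qquad\text{for }j\le N,\ t\ge T .
\end{equation}

\emph{Step 2: two ways to end a stage.} A stage of type I ends at time $3NT$
and passes on the times $(3N-2)T$, $(3N-1)T+N/a$, and $3NT$. A stage of type
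II ends at time $(3N-1)T$ and passes on the times $(3N-2)T$, $(3N-2)T$, and
$(3N-1)T$. In both cases the requirements of Step 1 hold for the next stage,
and $\eta$ remains nondecreasing.

Let $z=1-F_N(N/a)$. In~\eqref{eq:pulses}, replace each $F_j$ by $1$ wherever
its argument is at least $T$. The new values of $(P_1,P_2,P_3)$ are then
$(P_1,P_3-z(P_3-P_2),P_3)$ for type I and $(P_1,P_1,P_2)$ for type II. In the
coordinates $(b_1,b_2)=(P_3-P_1,P_3-P_2)$, these maps are
\[
(b_1,b_2)\mapsto(b_1,zb_2),\qquad(b_1,b_2)\mapsto(b_1-b_2,b_1-b_2).
\]
By~\eqref{eq:tail}, the true maps are linear and differ from these by at most
$\delta=12N(3e^{-10})^N$ in the operator norm induced by the maximum norm.
After a stage of type II, $b_1=b_2$ holds exactly.

\emph{Step 3: growth.} The variable $X=(aG_N-N)/\sqrt N$ has mean $0$ and
variance $1$. Let $\xi=\omega\sqrt N/a$, so that $1/N\le\xi\le3/N$. Then
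\[
z=\frac{\E[e^{i\xi X}\mathbf 1_{\{X>0\}}]}{\E[e^{i\xi X}]}
=\mathbb P(X>0)+i\xi\,\E[\max\{X,0\}]+O(\xi^2).
\]
By the central limit theorem and uniform integrability, $|z|\to1/2$ and
$\xi^{-1}\arg z\to\sqrt{2/\pi}$ as $N\to\infty$. For large $N$, therefore,
$1/3\le|z|\le1$ and $1/(2N)\le\arg z\le1$. The integer
$J=\lfloor\pi/\arg z\rfloor$ is at most $7N$, and $J\arg z\in(\pi-1,\pi]$.
Hence
\[
|1-z^J|\ge1+\tfrac12\,3^{-7N}.
\]
Start with $b_1=b_2\ne0$, and run $J$ stages of type I followed by one of type
II. This multiplies the common value of $b_1$ and $b_2$ by a number within
$2((1+\delta)^{J+1}-1)$ of $1-z^J$. Since $3^8<e^{10}$, this deviation is less
than $\frac14\,3^{-7N}$ for large $N$. The multiplier thus has modulus greater
than one, and repeating the cycle makes $b_1$ unbounded.
\end{proof}

\section{Examples}

The values below come from the preceding formulas, not from simulation.

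\begin{example}[The compliant system of~\cite{NTC}]
For $f(x,u)=(x_1+x_2,\ \tanh x_1+x_2+u)$, we have $L=\nu=2$ and $H^*=1/2$. The
actuation delay used in~\cite{NTC} always exceeds $1/2$, and the nominal
sensing delay is $1$. So the age exceeds $3/2$ for any sampling times. At the
origin, the linearized error along the eigenvector $(1,1)$ obeys
$\eps(t)=2\int_{\eta(t)}^t\eps$. Let $s>1.88$ be the positive root of
$s=2(1-e^{-3s/2})$. The kernel is nonnegative, so Picard iteration shows that
the history $e^{st}$ produces $\eps(t)\ge e^{st}$. The open-loop error grows at
rate $2$. In the linearization, then, the semi-closed-loop correction achieves
little at any sampling rate. This supports the choice of the closed-loop
method in~\cite{NTC}.
\end{example}

\begin{example}[An oscillator with saturating damping]
For $f(x,u)=(x_2-\tanh x_1,\ -x_1+u)$, we have $\nu=0$ and $L=(1+\sqrt5)/2$.
The condition $LH<1$ allows ages up to about $0.618$, while
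Theorem~\ref{thm:main} allows $H<\pi/(2L)\approx0.971$. For the
schedule~\eqref{eq:per}, Theorem~\ref{thm:per} allows $2D+\Delta<\pi/L$. On the
boundary of this region, the extremal plant $\dot x=iLx+u$ has an error for
which $Z$ traces a Reuleaux polygon with $2N+1$ vertices.
\end{example}

\begin{example}[A stable plant]
Let $A$ have the eigenvalues $-1\pm i$. The open-loop error decays for every
delay, but Theorem~\ref{thm:lin} gives
\[
2.17<2\ln2+\frac\pi4\le\mathsf H(A)\le\frac{3\pi}4<2.36 .
\]
\end{example}

\section{Conclusions and Future Work}

We have found the exact age of measurements that the semi-closed-loop
predictor tolerates on the class $\Fc(L,\nu)$ with $\nu\ge0$, under arbitrary
order-preserving delays and sampling. For all $\nu$, we have found the exact
conditions for constant age and for periodic sampling with a delay that is a
multiple of the period. Under Assumption~\ref{as:iss}, our bounds for
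arbitrary schedules certify a discrete event-triggered controller with one
model evaluation per step. Several questions remain. The threshold for
$\nu<0$ is known only to lie between $H^\flat$ and $H^*$, and for heavily
damped modes there is a wide gap between $H^\flat$ and
Proposition~\ref{prop:loss}. We do not know whether Theorem~\ref{thm:main}(i)
survives the reordering of measurements. The exact region for periodic
sampling with a general constant delay is also open.

\end{document}
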